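# Online Learning of Norm-bounded ReLU Networks: the Price of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how depth affects the online learnability of ReLU networks of arbitrary width whose neurons have incoming weights of $\ell_1$ norm at most one. With $L$ hidden layers, $d$ inputs and $T$ independent examples, their unnormalized Rademacher complexity is known to be $O(\sqrt{T(L+\log d)})$. We show that no comparable bound holds online. For fixed $L$ and large $d$, the minimax regret is $\sqrt{T\log d}\,(\log T)^{L/2+o(1)}$. Logarithmic depth and polynomial dimension force regret $T^{1-\alpha}$ for any fixed $\alpha>0$. For unrestricted depth and a wide range of dimensions, the regret is $T\,2^{-\Theta(\sqrt{\log T})}$. We also show that the contraction lemma for sequential Rademacher complexity must lose a factor of order at least $\sqrt{\log T}$, which answers a question of Rakhlin, Sridharan and Tewari.

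## 1. Introduction

Bounding the size of the weights, rather than their number, is a standard way to explain why large neural networks generalize (Bartlett, 1998). A much studied constraint of this kind limits the $\ell_1$ norm of the weights entering each neuron, which for ReLU networks amounts to limiting the path norm (Neyshabur et al., 2015). Early guarantees under this constraint were exponential in the depth. The exponential was later replaced by a square root (Golowich et al., 2018), and similarly mild bounds now cover many architectures and activations (Gonon et al., 2024; Nakhleh & Nowak, 2026).

These results require independent examples. When the data may depend on the past, the relevant quantity is the sequential Rademacher complexity, which characterizes the minimax regret. Here the standard width-free bound remains that of (Rakhlin et al., 2015a), which loses a factor of order $\log^{3/2}T$ at every layer. It is still the tool used for such networks in reinforcement learning (Haußmann et al., 2026), while other recent online results concern networks of a given width (Doron-Arad et al., 2026). The loss comes from the sequential contraction lemma, and whether this lemma needs any logarithm was left open in (Rakhlin et al., 2015b). The logarithm can be removed under additional growth assumptions on the class (Block et al., 2021). To our knowledge, it was not known whether the square root dependence on depth extends to online learning, or whether the regret is sublinear uniformly in the depth.

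We answer these questions through the following contributions:

1. We prove that each layer multiplies the regret by about $\sqrt{\log T}$. For fixed depth, our bounds match up to a factor $O(\log\log T)$ per layer (Theorems 2 and 4). A single ReLU already rules out a contraction lemma without logarithms (Corollary 2).
2. We construct explicit deep networks whose regret is nearly linear, although their classical complexity is $T^{1/2+o(1)}$ (Theorem 1).
3. We show that a network of any depth can be evaluated to accuracy $\eta$ by $O(\log(1/\eta))$ nested averages over its paths. This gives a matching upper bound for all depths from $\log^2T$ to infinity (Theorem 3).

Section 2 fixes notations and recalls the results that we use. Section 3 contains the lower bounds. Section 4 presents the depth reduction and applies it to deep networks, and Section 5 treats shallow ones.

## 2. Preliminary Knowledge

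We first define the networks and their complexity, and then state the known bounds to which ours compare.

### 2.1. Problem setup and notations

We write $\log$ for the binary logarithm, and $c,C$ for positive absolute constants that may change between lines. Inputs belong to $[-1,1]^d$, and $\sigma(z)=\max(z,0)$. Let $\mathrm{absconv}$ denote the set of finite linear combinations whose coefficients have $\ell_1$ norm at most one. The networks with $L$ hidden layers are defined by

$$\mathcal F_0:=\mathrm{absconv}\{x_1,\dots,x_d\},\qquad \mathcal F_{L+1}:=\mathrm{absconv}\{\sigma\circ f: f\in\mathcal F_L\}.$$

These functions are positively homogeneous and take values in $[-1,1]$. Biases are modeled by a constant input coordinate. As $\sigma\circ\sigma=\sigma$, the classes increase with $L\ge1$, and we denote their union by $\mathcal F_\infty$.

Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. The sequential Rademacher complexity of a class $\mathcal G$ is

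$$\mathfrak R_T(\mathcal G):=\sup_{\mathbf x_1,\dots,\mathbf x_T}\ \mathbb E\sup_{g\in\mathcal G}\sum_{t=1}^T\epsilon_t\,g\big(\mathbf x_t(\epsilon_1,\dots,\epsilon_{t-1})\big).$$

The classical complexity is the special case in which the $\mathbf x_t$ do not depend on the signs.

### 2.2. Background on sequential complexity

For a class with values in $[-1,1]$, the minimax regret of online prediction with the absolute loss and labels in $[-1,1]$ lies between $\mathfrak R_T$ and $2\mathfrak R_T$ (Rakhlin et al., 2015a). We therefore state our results for $\mathfrak R_T$.

This quantity is nondecreasing in $T$, subadditive under sums of classes, and invariant under negation and convex hulls. Hence $\mathfrak R_T(\mathrm{absconv}\,\mathcal G)\le2\mathfrak R_T(\mathcal G)$ when $0\in\mathcal G$. A finite class with values in $[-1,1]$ has $\mathfrak R_T\le\sqrt{2T\ln|\mathcal G|}$.

We also use the contraction lemma of (Rakhlin et al., 2015a, Lemma 4). If $\mathcal G$ is bounded and symmetric, and $\phi:\mathbb R^k\to\mathbb R$ is $\lambda$-Lipschitz for the $\ell_\infty$ norm, then

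$$\mathfrak R_T\big(\{\phi(g_1,\dots,g_k):g_j\in\mathcal G\}\big)\le C\lambda k\log^{3/2}(2T)\,\mathfrak R_T(\mathcal G).\tag{1}$$

The original statement assumes values in $[-1,1]$ and, in our normalization, $\mathfrak R_T(\mathcal G)\ge1$. Both hold after dividing a symmetric class by $\sup_{g,\mathbf x}|g(\mathbf x)|$.

Applying (1) at each layer, as in (Rakhlin et al., 2015a, Proposition 15), gives

$$\mathfrak R_T(\mathcal F_L)\le\big(C\log^{3/2}(2T)\big)^L\sqrt{T\log 2d},\qquad L\ge1.\tag{2}$$

In contrast, the classical complexity of $\mathcal F_L$ is at most (Golowich et al., 2018)

$$2\sqrt{T(L+2+\ln d)}.\tag{3}$$

## 3. Bounding the Regret from Below

Both lower bounds are proved by composing strategies of the adversary. We describe these strategies first, and then treat deep and shallow networks in turn.

### 3.1. Strategies of the adversary

A *strategy of length $n$ and edge $\gamma$* for $\mathcal G$ consists of a seed $\omega$ independent of the signs, inputs $\mathbf x_t(\omega,\epsilon_1,\dots,\epsilon_{t-1})$, and a function $f\in\mathcal G$ depending on $(\omega,\epsilon_1,\dots,\epsilon_n)$, such that $\mathbb E[\epsilon_tf(\mathbf x_t)]\ge\gamma$ for all $t\le n$.

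Below, we use the fact that a sum $S$ of $M$ independent uniform signs satisfies $\mathbb E|S|\ge\sqrt{M/2}$ (Szarek, 1976).

**Lemma 1.** *Such a strategy gives $\mathfrak R_T(\mathcal G)\ge\gamma T$ for $T\le n$, and $\mathfrak R_T(\mathcal G)\ge\frac\gamma2\sqrt{nT}$ for $T\ge n$.*

*Proof.* If $T\le n$, include the last $n-T$ signs in the seed and fix the best seed. Otherwise, repeat each input $M=\lfloor T/n\rfloor$ times. Pass to the strategy the sign of the sum $S$ of the corresponding $M$ signs, breaking ties by the first one. This sign is uniform and independent of $|S|$. The expected total is therefore at least $n\gamma\sqrt{M/2}$, and $M\ge T/(2n)$. □

We will also let the adversary choose the sign of a subnetwork. If $f\in B\mathcal F_L$, then $(\mathbf x,\mathbf x')\mapsto f(\mathbf x)-f(\mathbf x')$ belongs to $2B\mathcal F_L$ in twice the dimension. Since $f(0)=0$, presenting $(\mathbf x,0)$ or $(0,\mathbf x)$ produces $f(\mathbf x)$ or $-f(\mathbf x)$. We call this a *signed copy* of $f$.

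### 3.2. Nearly linear regret for deep networks

The next construction stores all parities of a block of $m$ signs. The adversary cancels the signs that it has already seen, and uses the $t$-th of $m$ layers to read the $t$-th sign. Up to an additive term, the cost in norm is a factor that does not depend on $m$.

**Theorem 1.** *Let $k,m\ge1$, $L\ge km$ and $\log d\ge k(m+3)$, and put $n=m^k$. There are inputs $\mathbf x_t(\epsilon_1,\dots,\epsilon_{t-1})$ and networks $f_\epsilon\in\mathcal F_L$ such that*

$$f_\epsilon(\mathbf x_t)=\frac{\epsilon_t}{8^k(m+2)}\qquad\text{for all }\epsilon\in\{-1,1\}^n\text{ and }t\le n.$$

*Proof.* Call $(n,L,d,B)$ achievable if there are inputs in dimension $d$ and functions $f_\epsilon\in B\mathcal F_L$ with $f_\epsilon(\mathbf x_t)=\epsilon_t$ for all $\epsilon$ and $t\le n$. The tuple $(1,0,1,1)$ is achievable. We show that if $(n,L,d,B)$ is achievable, then so is

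$$(nm,\ L+m,\ 2^{m+3}d,\ 8B+4m+5).$$

After $k$ steps, the last entry is at most $8^k(1+\frac{4m+5}7)\le8^k(m+2)$, which proves the theorem.

Split the $nm$ signs into blocks $\theta^1,\dots,\theta^n$ of length $m$, and append $\theta^j_{m+1}=-1$ to each block. For $S\subseteq\{1,\dots,m+1\}$, let $\chi_S(\theta)=\prod_{i\in S}\theta_i$. For each $S$, run the given construction on the sequence $\chi_S(\theta^1),\dots,\chi_S(\theta^n)$, using a signed copy on its own coordinates. Its $j$-th input depends only on the first $j-1$ blocks.

At position $t$ of block $\theta=\theta^j$, present this input with the sign $\chi_{S\cap[1,t-1]}(\theta)$, which is known by then. The signed copy $g_S\in2B\mathcal F_L$ thus takes the value $\chi_{S\cap[t,m+1]}(\theta)$.

Add coordinates $\nu_0,\dots,\nu_m$, set to $\nu_0=1$ and $\nu_i=\mathbf 1[i=t]$ for $i\ge1$. They are nonnegative, so they pass unchanged through any number of layers. The dimension is now $2^{m+2}d+m+1\le2^{m+3}d$. Define $h_{0,S}=\nu_0+g_S$ and, for $1\le i\le m$ and $S\subseteq\{i+1,\dots,m+1\}$,

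$$h_{i,S}=\sigma\Big(\tfrac12h_{i-1,S}+\tfrac12h_{i-1,S\cup\{i\}}-\nu_i\Big)\in(2B+1+i)\mathcal F_{L+i}.$$

For $i<t$, the two averaged values coincide, so $h_{i,S}=1+\chi_{S\cap[t,m+1]}(\theta)$. At layer $t$, we obtain

$$h_{t,S}=\tfrac{1+\theta_t}2\,\sigma(\chi_S(\theta)).$$

The later layers only average these nonnegative numbers. Since $\theta_{m+1}=-1$, exactly half of the sets $S\subseteq\{t+1,\dots,m+1\}$ have $\chi_S(\theta)=1$. Hence

$$2h_{m,\emptyset}+2h_{m,\{m+1\}}-\nu_0=\theta_t,$$

and the left side belongs to $(8B+4m+5)\mathcal F_{L+m}$. □

Fixing $m$ with $3/\log m<\alpha$ and taking $k=\lceil\log T/\log m\rceil$ gives the following consequence.

**Corollary 1.** *For every $\alpha>0$ there is $K$ such that $\mathfrak R_T(\mathcal F_L)\ge T^{1-\alpha}$ whenever $T\ge K$, $L\ge K\log T$ and $d\ge T^K$.*

At the smallest such $L$ and $d$, bound (3) is $O_\alpha(\sqrt{T\log T})$, so the two settings are almost as far apart as possible. The separation also holds without noise. With $m=2^k$, Theorem 1 forces $(1/\gamma)^{\Omega(\log(1/\gamma))}$ mistakes on sequences classified with margin $\gamma=8^{-k}/(m+2)$, although $L$ and $\log d$ can be taken below $1/\gamma$.

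### 3.3. A logarithmic loss at every layer

For small depths, we start from a single neuron. The adversary repeatedly halves the dimension of a subspace containing the weight vector, and gains the same amount at each halving.

**Proposition 1** (Halving game)**.** *Let $J\ge1$, $N=2^{J-1}$ and $m=JN$. There are a seed $\omega$ and unit vectors $\mathbf u_t(\omega,\epsilon_1,\dots,\epsilon_{t-1})$ and $\mathbf w(\omega,\epsilon_1,\dots,\epsilon_m)$ in $\mathbb R^{2N}$ such that*

$$\mathbb E\big[\epsilon_t\,\varphi(\langle\mathbf w,\mathbf u_t\rangle)\big]\ge\frac1{4\sqrt{\pi N}}$$

*for all $t\le m$ and all continuous $\varphi\ge\sigma$ on $[-1,1]$ with $\varphi(0)=0$.*

*Proof.* There are $J$ phases of $N$ rounds, indexed by $p=N,N/2,\dots,1$. Phase $p$ starts with a matrix $\mathbf B_{2p}$ having $2p$ orthonormal columns, where $\mathbf B_{2N}$ is the identity.

For each $i\le p$, present column $i$ during $M=N/p$ rounds, and let $S_i$ be the sum of their signs. Keep column $i$ if $S_i>0$, and column $p+i$ otherwise. Let $\mathbf E_p$ be the corresponding $2p\times p$ selection matrix. Set $\mathbf B_p=\mathbf B_{2p}\mathbf E_p\mathbf O_p$, where the $\mathbf O_p$ are independent Haar orthogonal matrices forming the seed. Finally, let $\mathbf w=\mathbf B_1$.

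For each $p$, we have $\mathbf w=\mathbf B_{2p}\mathbf E_p\boldsymbol\zeta$, where $\boldsymbol\zeta$ is the image under $\mathbf O_p$ of a unit vector determined by later signs and later matrices. So $\boldsymbol\zeta$ is uniform on the unit sphere of $\mathbb R^p$ and independent of the signs. If round $t$ presents column $i$, then $\langle\mathbf w,\mathbf u_t\rangle=\mathbf 1[S_i>0]\zeta_i$. Writing a standard Gaussian vector as its norm times $\boldsymbol\zeta$ shows that $\mathbb E\sigma(\zeta_i)\ge1/\sqrt{2\pi p}$. Therefore

$$\mathbb E\big[\epsilon_t\varphi(\langle\mathbf w,\mathbf u_t\rangle)\big]=\frac{\mathbb E|S_i|}{2M}\,\mathbb E\varphi(\zeta_i)\ge\frac1{2\sqrt{2M}}\cdot\frac1{\sqrt{2\pi p}}=\frac1{4\sqrt{\pi N}}.\qquad\square$$

**Corollary 2.** *Let $\mathcal G$ be the class of linear forms of norm at most one on the Euclidean unit ball of $\mathbb R^{2T}$. Then*

$$\mathfrak R_T(\mathcal G)\le\sqrt T,\qquad\mathfrak R_T(\sigma\circ\mathcal G)\ge\tfrac1{21}\sqrt{T\log T}.$$

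*Proof.* The first bound follows from $\mathbb E\|\sum_t\epsilon_t\mathbf x_t\|^2\le T$. For the second, take the largest $J$ with $J2^{J-1}\le T$, so that $J\ge\frac12\log T$. Proposition 1 and Lemma 1 give the lower bound $\sqrt{TJ}/(8\sqrt\pi)$. □

Thus the logarithm in (1) cannot be removed. We now show that this loss is repeated at every layer.

**Theorem 2.** *Let $d\ge2$, $\Lambda=\log\min\{d,T/\log d\}$ and $1\le L\le\Lambda/42$. Then*

$$\mathfrak R_T(\mathcal F_L)\ge\frac14\sqrt{T\log d}\,\Big(\frac{c\Lambda}L\Big)^{L/2}.$$

*Proof.* Fix $J,N,m$ as in Proposition 1, and put $v=1152N$ and $K=576Nv$. Call a strategy regular if $\mathbb E[\epsilon_tf(\mathbf x_t)]=\gamma$ and $\mathbb Ef(\mathbf x_t)^2\le v\gamma^2$ for all $t$. Suppose that $\mathcal F_l$ has a regular strategy of length $n$ and edge $\gamma$ in dimension $d_0$. We construct one for $\mathcal F_{l+1}$ of length $nm$ and edge $\gamma'=\gamma/(48\sqrt N)$ in dimension $2Kd_0$.

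Split the rounds into $n$ blocks, and play an independent halving game in each. Let $\mathbf w_j$ be the final vector of block $j$. For $i\le K$ and $j\le n$, add to the seed independent standard Gaussian vectors $\mathbf g_i$ and uniform signs $\rho_{ij}$. Put

$$\xi_{ij}=\rho_{ij}\,\mathrm{sgn}\langle\mathbf g_i,\mathbf w_j\rangle.$$

For each $i$, feed $\xi_{i1},\dots,\xi_{in}$ to an independent copy of the given strategy, obtaining inputs $\mathbf x_{ij}$ and a function $f_i$. The input $\mathbf x_{ij}$ is known before block $j$ starts.

In round $t$ of block $j$, present $\mathbf x_{ij}$ to a signed copy of $f_i$ with the sign $\rho_{ij}\,\mathrm{sgn}\langle\mathbf g_i,\mathbf u_t\rangle$. Half the average of these $K$ signed copies belongs to $\mathcal F_l$, and its value is

$$Z_t=\frac1{2K}\sum_{i=1}^K\mathrm{sgn}\langle\mathbf g_i,\mathbf u_t\rangle\ \mathrm{sgn}\langle\mathbf g_i,\mathbf w_j\rangle\ \xi_{ij}f_i(\mathbf x_{ij}).$$

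The $\xi_{ij}$ are independent uniform signs, jointly independent of $\epsilon$, the halving games and the $\mathbf g_i$. Given $\epsilon$ and the games, the summands are thus independent, with second moments at most $v\gamma^2$. By the arcsine formula for the signs of correlated Gaussians, the conditional mean of $Z_t$ is $\bar Z_t=\frac\gamma\pi\arcsin\langle\mathbf w_j,\mathbf u_t\rangle$, and

$$\mathbb E(Z_t-\bar Z_t)^2\le\frac{v\gamma^2}{4K}=\gamma'^2.$$

Proposition 1 with $\varphi=\sigma\circ\arcsin$ now gives

$$\mathbb E[\epsilon_t\sigma(Z_t)]\ge\frac\gamma{4\pi^{3/2}\sqrt N}-\gamma'\ge\gamma',\qquad \mathbb E\sigma(Z_t)^2\le\frac{\gamma^2}4+\gamma'^2\le v\gamma'^2.$$

By homogeneity, multiplying the $t$-th input by a deterministic factor in $(0,1]$ makes the edge exactly $\gamma'$. The new strategy is then regular.

To start the induction, let $q=\lfloor\frac12\log d\rfloor$ and index $2^q$ coordinates by $\mathbf s\in\{-1,1\}^q$. Present $(s_t)_{\mathbf s}$ in round $t$, and let $f$ be the coordinate $(\epsilon_1,\dots,\epsilon_q)$. This is a regular strategy for $\mathcal F_0$ with length $q$ and edge $1$.

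Take $J=\lfloor\Lambda/(42L)\rfloor\ge\Lambda/(84L)$. As $2K\le2^{2J+19}\le2^{21J}$, the dimension after $L$ steps is at most $2^{q+21JL}\le d$. The length is $qm^L\le q4^{JL}\le T$. Lemma 1 yields $\mathfrak R_T(\mathcal F_L)\ge\frac12\sqrt{Tq}\,(J/48^2)^{L/2}$, and $q\ge\frac14\log d$. □

Both the exponential dependence on depth in (2) and the accumulation of logarithms are therefore necessary.

## 4. Depth Reduction Algorithm

Bound (2) is vacuous for the networks of Corollary 1. To obtain upper bounds at such depths, we rewrite a network as a tree, shorten the tree, and evaluate it in few rounds. We then apply (1) once per round.

### 4.1. From networks to clamp trees

A *clamp tree of height $D$* is a finite rooted tree with all leaves at depth $D$. Each leaf has a value of the form $\pm x_j$ or $0$. An internal node $v$ at depth $t$ has an orientation $s_v=(-1)^t$, a threshold $b_v\in[-1,1]$, and a probability distribution on its children. None of these three depends on the input. Writing $PH_v$ for the mean of a function $H$ over the children of $v$, we define the value of $v$ by

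$$V_v=\max(PV_v,b_v)\ \text{ if }s_v=1,\qquad V_v=\min(PV_v,b_v)\ \text{ if }s_v=-1.$$

The tree computes the value of its root. The distributions define a random path $v_0,\dots,v_D$ from the root to a leaf.

**Proposition 2** (Shortening the tree)**.** *Every $f\in\mathcal F_L$ is computed by a clamp tree of height $2L+2$. For $0<\eta<1$, it is also uniformly within $2\eta$ of a function computed by a clamp tree of height $2\lceil2/\eta^2\rceil$.*

*Proof.* Unfold the network into a tree, and push all signs to the leaves using $-\sigma(g)=\min(-g,0)$. The root then averages its children. Every other internal node averages its children and projects the result onto $[0,\infty)$ or $(-\infty,0]$.

Attach the interval $I_v=[-1,1]$ to each leaf. For an internal node, let $PI_v$ be the interval obtained by averaging the endpoints of its children's intervals. Let $I_v$ be the intersection of $PI_v$ with the half-line of $v$, with $I_v=PI_v$ at the root. By induction, $I_v$ contains $0$, and $V_v$ is the projection of $PV_v$ onto $I_v$.

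Projection onto an interval is a minimum followed by a maximum, and short branches can be padded with projections onto $[-1,1]$. This proves the first claim.

Put $\delta_v=|PI_v|-|I_v|\ge0$. By telescoping, the expected sum of $\delta_v$ along a random path is at most $2$. Going down from the root, mark an internal node when the sum of $\delta$ since the last marked ancestor, excluding that ancestor and including the node, exceeds $\eta$. Let $V'$ be the values obtained by keeping the projections onto $I_v$ only at marked nodes.

Consider an unmarked internal node $v$, and let $\tau$ be the first marked node or leaf on a random path below it. Then $V'_v=\mathbb EV'_\tau\in\mathbb EI_\tau$. This averaged interval contains $I_v$ and has length at most $|I_v|+\eta$. Hence $V'_v=PV'_v$ is also the projection of $PV'_v$ onto $I_v+[-\eta,\eta]$.

Projection onto an interval is the median of the point and the two endpoints, and the median is $1$-Lipschitz for the $\ell_\infty$ norm. At every internal node, we therefore have

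$$|V_v-V'_v|\le\max\{\eta,\ |PV_v-PV'_v|\},$$

so $|V-V'|\le\eta$ everywhere.

A random path contains at most $2/\eta$ marked nodes on average. Let $K=\lceil2/\eta^2\rceil$, and replace the $K$-th marked node on each path by a zero leaf. The root changes by at most the probability of reaching such a node, which is at most $\eta$. Finally, remove the unmarked internal nodes other than the root by composing their distributions, and give the root the interval $[-1,1]$. Each path has at most $K$ internal nodes left, so the conversion above gives height $2K$. □

### 4.2. Evaluation in a logarithmic number of rounds

Fix a clamp tree and an input. A function $H$ on the nodes is *feasible* if it agrees with $V$ on the leaves and satisfies, at every internal node,

$$z_v:=s_v(H_v-b_v)\ge0,\qquad a_v:=s_v(H_v-PH_v)\ge0.$$

One *round* updates $H$ as follows. Along a path, set $Y_D=0$ and

$$Y_t=s_{v_t}\max\big(s_{v_t}Y_{t+1}-a_{v_t},\ -z_{v_t}\big).\tag{4}$$

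Then let $U_v=\mathbb E[Y_t\mid v_t=v]$, and replace $H$ by $H+U/4$. We start from $H_v=s_v$ at internal nodes, which is feasible.

Recursion (4) evaluates the tree along one path, with $H$ as a control variate. This idea appears in neighbor sampling for graph networks (Chen et al., 2018) and in pathwise duality for optimal stopping (Rogers, 2002). Iterated versions of the latter are studied in (Chen & Glasserman, 2007) and in (Goldberg & Chen, 2018), where $r$ nested expectations give error $O(1/r)$. Here we need geometric convergence in the presence of both maxima and minima.

**Proposition 3** (Geometric convergence)**.** *After $r$ rounds, $|H_{v_0}-V_{v_0}|^2\le8D\,(7/8)^r$.*

*Proof.* For feasible $H$, define the gap $\Gamma(H)=\mathbb E\sum_{t<D}z_{v_t}a_{v_t}$. Initially $\Gamma\le4D$. For $W$ vanishing on the leaves, define

$$Q(W):=\mathbb E\sum_{t<D}W_{v_t}(W-PW)_{v_t}=\frac12W_{v_0}^2+\frac12\,\mathbb E\sum_{t<D}(W_{v_t}-W_{v_{t+1}})^2.\tag{5}$$

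This is a positive semidefinite quadratic form.

The function $V$ is feasible, and its slacks $z^*,a^*$ satisfy $z^*_va^*_v=0$. Consequently,

$$\tfrac12(H_{v_0}-V_{v_0})^2\le Q(H-V)=\mathbb E\sum_{t<D}(z-z^*)_{v_t}(a-a^*)_{v_t}\le\Gamma(H).$$

It remains to show that a round preserves feasibility and multiplies $\Gamma$ by at most $7/8$.

Write $s_t,z_t,a_t$ for the quantities at $v_t$. By (4), the numbers

$$\hat z_t=z_t+s_tY_t,\qquad\hat a_t=a_t+s_t(Y_t-Y_{t+1})$$

are nonnegative, and their product is zero. Their conditional means given $v_t$ are the slacks of $H+U$. So $H+U$ is feasible, and by convexity so is $H+U/4$.

Expanding the gap gives

$$\Gamma(H+U/4)=\Gamma(H)+\frac14\,\mathbb E\sum_{t<D}s_t\big[a_tY_t+z_t(Y_t-Y_{t+1})\big]+\frac1{16}Q(U).$$

As $\hat z_t\hat a_t=0$, each summand of the middle term equals $-z_ta_t-Y_t(Y_t-Y_{t+1})$. The telescoping identity used in (5) shows that $\sum_tY_t(Y_t-Y_{t+1})\ge0$ on every path. The middle term is thus at most $-\Gamma(H)/4$.

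For the last term, write $U=U^+-U^-$, where $U^\pm_v=\mathbb E[\sigma(\pm Y_t)\mid v_t=v]$. Recursion (4) gives

$$\sigma(Y_t)\le\sigma(Y_{t+1})\ \text{ if }s_t=1,\qquad\sigma(Y_t)\le\min\{\sigma(Y_{t+1})+a_t,\ z_t\}\ \text{ if }s_t=-1.$$

Hence $U^+_v(U^+-PU^+)_v\le z_va_v\mathbf 1[s_v=-1]$. Symmetrically, $U^-_v(U^--PU^-)_v\le z_va_v\mathbf 1[s_v=1]$. It follows that

$$Q(U)\le2Q(U^+)+2Q(U^-)\le2\Gamma(H).$$

Altogether, $\Gamma(H+U/4)\le(1-\frac14+\frac18)\Gamma(H)$. □

### 4.3. Application to the regret of deep networks

Combining the two propositions gives an upper bound that matches Theorem 1 up to a constant in the exponent.

**Theorem 3.** *Let $T\ge C$ and $\log^2T\le L\le\infty$, and put $\ell=\min\{\log L,\sqrt{\log T}\}$. If $2^\ell\le\log d\le\sqrt T$, then*

$$T^{1-13/\ell}\le\mathfrak R_T(\mathcal F_L)\le T^{1-c/\ell}.$$

*The upper bound requires only $\log d\le\sqrt T$.*

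*Proof.* For large $T$, we have $\ell\ge8$ and $2^{\ell/2}\ge\log T$.

*Lower bound.* Take $m=\lfloor2^{\ell/2}\rfloor$ and $k=\lceil\log T/\log m\rceil\le4(\log T)/\ell$. Then $k(m+3)\le2^\ell\le\min\{L,\log d\}$ and $m^k\ge T$. Theorem 1 gives an edge of at least $T^{-12/\ell}2^{-\ell}\ge T^{-13/\ell}$, and Lemma 1 applies.

*Upper bound.* Fix $D$. Let $\mathcal C_r$ be the absolutely convex hull of the constant $1$ and of all functions $\mathbf x\mapsto H_v(\mathbf x)$ obtained after $r$ rounds, over all nodes of all clamp trees of height $D$. Then $\mathfrak R_T(\mathcal C_0)\le\sqrt{2T\ln(2d+2)}$. After $r$ rounds, the functions $z_v$ and $a_v$ belong to $2\mathcal C_r$.

Define $\phi(z_0,a_0,\dots,z_{D-1},a_{D-1})=y_0$, where $y_D=0$ and $y_t=\max(-y_{t+1}-a_t,-z_t)$. This map vanishes at zero and is $D$-Lipschitz for the $\ell_\infty$ norm. Since orientations alternate, $s_{v_t}Y_t$ equals $\phi$ applied to the slacks along $v_t,\dots,v_{D-1}$, padded with zeros. Therefore

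$$\mathcal C_{r+1}\subseteq\mathcal C_r+\tfrac14\,\mathrm{absconv}\{\phi(g_1,\dots,g_{2D}):g_j\in2\mathcal C_r\}.$$

In particular, these classes are bounded, and (1) gives

$$\mathfrak R_T(\mathcal C_r)\le\big(CD^2\log^{3/2}(2T)\big)^r\sqrt{2T\ln(2d+2)}.\tag{6}$$

Let $\eta=T^{-c_0/\ell}$, with $c_0\in(0,1)$ to be chosen, and let $D=\min\{2L+2,2\lceil2/\eta^2\rceil\}$. Propositions 2 and 3 show that every $f\in\mathcal F_L$ is uniformly within $3\eta$ of $\mathcal C_r$ for some $r\le C\log(2/\eta)$.

We have $\log D\le C\ell$, by the first term of the minimum when $\ell=\log L$ and by the second otherwise. Also $\log\log T\le\ell$. The logarithm of the first factor in (6) is thus at most $C(\ell+c_0\log T)$, with $C$ independent of $c_0$. For small $c_0$ and large $T$, this is at most $\frac1{10}\log T$. Hence

$$\mathfrak R_T(\mathcal F_L)\le3\eta T+CT^{0.85}\le T^{1-c_0/(2\ell)},$$

where the last step uses $(\log T)/\ell\ge\sqrt{\log T}\to\infty$. □

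For $L=\infty$, the regret is therefore $T\,2^{-\Theta(\sqrt{\log T})}$. In this range of dimensions, the class is learnable online uniformly in depth and width, but at no polynomial rate. The lower bound already holds when $L$ and $\log d$ are about $2^{\sqrt{\log T}}$, where the classical complexity (3) is $T^{1/2+o(1)}$.

## 5. Bounding the Regret of Shallow Networks

We finally show that the exponent $L/2$ of Theorem 2 is the right one. The proof describes a network by a short random code, using randomized antithetic multilevel estimators (Blanchet & Glynn, 2015; Giles, 2015), which were applied to nested expectations in (Syed & Wang, 2023). We use a different threshold for the ReLU at each level, so that only a few levels contribute substantially to the variance.

**Theorem 4.** *For $L\ge1$ and $T\ge4$,*

$$\mathfrak R_T(\mathcal F_L)\le\sqrt{T\log2d}\,\big(C\sqrt{\log T}\,\log\log T\big)^L.$$

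*Proof.* A $(v,\kappa,b)$-code for $\mathcal G$ is a finite prefix-free set of binary words $\pi$, each with a function $g_\pi$, that has the following property. For every $f\in\mathcal G$ there is a random word such that, for all $\mathbf x$,

$$\mathbb Eg_\pi(\mathbf x)^2\le v,\qquad\mathbb E|\pi|\le\kappa,\qquad|\mathbb Eg_\pi(\mathbf x)-f(\mathbf x)|\le b.$$

*Step 1: codes bound the complexity.* For $\lambda>0$, Kraft's inequality and $\cosh y\le e^{y^2/2}$ show that

$$W=\sum_\pi2^{-|\pi|}\exp\Big(\lambda\sum_t\epsilon_tg_\pi(\mathbf x_t)-\frac{\lambda^2}2\sum_tg_\pi(\mathbf x_t)^2\Big)$$

has mean at most one. Bound each term by $W$, take logarithms, and average over the random word of $f$. For all $f$ simultaneously, this gives

$$\sum_t\epsilon_tf(\mathbf x_t)\le bT+\frac{\kappa+\ln W}\lambda+\frac{\lambda vT}2.$$

Since $\mathbb E\ln W\le0$, optimizing $\lambda$ yields $\mathfrak R_T(\mathcal G)\le bT+\sqrt{2v\kappa T}$.

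*Step 2: encoding a ReLU.* Let $J=\lceil\log T\rceil$ and $k=1+\lceil\log J\rceil$. We turn a $(v,\kappa,b)$-code for $\mathcal G$, with $\kappa\ge1$, into a code for $\sigma\circ\mathcal G$ with parameters

$$\big(Ck^2v,\ \ CJ\kappa,\ \ b+Ck\sqrt{v/T}\big).\tag{7}$$

By homogeneity, assume $v=1$. Put $A^2=64ek$, $\tau_j=A2^{-j/2}$ and $\sigma_j(y)=y\mathbf 1[y>\tau_j]$.

Choose level $j\in\{0,\dots,J\}$ with probability $2^{-j-1}$, and use the zero function with the remaining probability. Encode this choice in unary, followed at level $j$ by $2^j$ independent words for $f$. The expected length is at most $2+(J+1)\kappa/2$.

At a fixed input, these words give independent copies of a variable $X$ with mean $\theta$ and $\mathbb EX^2\le1$. The decoded value is $2^{j+1}\Delta_j$, where $\Delta_0=\sigma_0(X)$ and

$$\Delta_j=\sigma_j\Big(\frac{\alpha+\beta}2\Big)-\frac{\sigma_{j-1}(\alpha)+\sigma_{j-1}(\beta)}2,\qquad j\ge1.$$

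Here $\alpha$ and $\beta$ are the means of the two halves of the sample. By telescoping, the decoded value has the same expectation as $\sigma_J$ applied to a mean of $2^J$ copies of $X$. This expectation is within $(A+1)2^{-J/2}$ of $\sigma(\theta)$, which gives the bias in (7). It remains to prove that $\sum_j2^j\mathbb E\Delta_j^2\le Ck^2$.

*Step 3: the second moment.* Level $0$ contributes at most $1$. For $j\ge1$, let $\mu_j=\max\{|\theta|,\tau_j\}$. As $|\sigma_j-\sigma|\le\tau_j$ and $\sigma(y)=(y+|y|)/2$, we have

$$|\Delta_j|\le\min\{|\alpha|,|\beta|\}+3\tau_j,\qquad\mathbb E(|\beta|+3\tau_j)^2\le25\mu_j^2.$$

At most five levels have $\theta\in[\tau_j/2,2\tau_j]$, and each contributes at most $100A^2$.

At any other level, $\Delta_j=0$ whenever $\alpha$ and $\beta$ are both within $\mu_j/4$ of $\theta$. Indeed, the three arguments in $\Delta_j$ then all lie above $\tau_{j-1}$ or all lie below $\tau_j$. Independence of $\alpha$ and $\beta$ gives

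$$\mathbb E\Delta_j^2\le50\mu_j^2\,\mathbb P(|\alpha-\theta|>\mu_j/4).$$

We use the inequality of (Fuk & Nagaev, 1971). A sum $S$ of $n$ independent copies of a centered variable $\xi$ with variance at most one satisfies, for $y,k>0$,

$$\mathbb P(|S|\ge y)\le n\,\mathbb P(k|\xi|\ge y)+2\,(ekn/y^2)^k.$$

Take $\xi=X-\theta$, $n=2^{j-1}$ and $y=y_j=n\mu_j/4$. Then $2^j\mu_j^2=32y_j^2/n$ and $y_j^2/n\ge2ek$, so

$$2^j\,\mathbb E\Delta_j^2\le C\big(y_j^2\,\mathbb P(k|\xi|\ge y_j)+k2^{-k}\big).$$

Since $y_{j+1}^2\ge2y_j^2$, we have $\sum_jy_j^2\mathbf 1[y_j\le k|\xi|]\le2k^2\xi^2$. Also $J2^{-k}\le1$. Summing over $j$ proves (7).

*Step 4: induction on the depth.* Passing to an absolutely convex hull costs one sign bit, as we may first sample a term of the combination. In particular, $\mathcal F_0$ has a $(1,\lceil\log2d\rceil,0)$-code. By (7), $\mathcal F_L$ has a code with $v\le(Ck^2)^L$, $\kappa\le(CJ)^L\log2d$ and $b\le(Ck)^L/\sqrt T$. Step 1 concludes the proof. □

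For fixed $L$ and $a>0$, and for $T^a\le d\le2^{T^{1-a}}$, Theorems 2 and 4 together give

$$\mathfrak R_T(\mathcal F_L)=\sqrt{T\log d}\,(\log T)^{L/2+o(1)}.$$

The exponent $3L/2$ in (2) is thus improved to the optimal $L/2$.

## 6. Conclusion and Future Perspectives

We showed that depth, which has little effect on the classical complexity of $\ell_1$-bounded ReLU networks, governs their online complexity. Each of the first layers costs a factor of about $\sqrt{\log T}$, logarithmic depth makes the regret nearly linear, and the regret eventually settles at $T\,2^{-\Theta(\sqrt{\log T})}$.

Several gaps remain. Our bounds at fixed depth differ by a factor $\log\log T$ per layer, and we do not know the exact exponent of $T$ when $L$ is proportional to $\log T$. The lower bound of Theorem 3 uses a superpolynomial input dimension, so the regret of very deep networks in low dimension is still undetermined. Finally, our upper bounds concern the minimax value and do not provide efficient learners.
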